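# A Short Comparison Proof of Convergence and Optimality for Proportional-Fair Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proportional-fair sharing (PFS) divides a randomly varying channel among backlogged users. Kushner and Whiting showed that the throughputs converge to the unique, asymptotically stable equilibrium of a mean ODE, and that this limit maximizes a logarithmic utility. We give a short, elementary proof under a subset of their assumptions: bounded rates, positive offsets in the rule, and a conditional averaging condition with a continuous mean. The channel need not be independent or Markov. If $\bar h$ is the mean service function, the upper limit $\beta$ and lower limit $\alpha$ of the throughputs satisfy $\beta\le\bar h(\beta)$ and $\alpha\ge\bar h(\alpha)$. Looking at a single user then shows that $\beta\le\alpha$. This gives existence, uniqueness and convergence together, without passing to the ODE. The argument extends to increasing, differentiable, strictly concave utilities that are sums over the users, and to power allocation with bounded channel gains.

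## 1 Introduction and Background

A transmitter serves $N$ users, one in each time slot, and the rate available to each user changes randomly from slot to slot. PFS gives the slot to the user whose current rate is largest relative to its past throughput. Since the decisions determine the throughputs and the throughputs determine the decisions, it is not evident that the system settles down.

Kushner and Whiting [7, 8] proved that it does, for very general dependent channels, and that no other assignment has a larger limiting utility [7, Theorems 3 and 4]. They first reduce the problem to an ODE by a weak convergence theorem of stochastic approximation. They then locate the limit points with a monotonicity theorem for cooperative systems, and finish with a Liapunov argument based on the utility.

Other proofs treat PFS as an optimization method. Agrawal and Subramanian [1] and Stolyar [10] study a fluid limit over a convex rate region. The shortest earlier argument that we know is Neely's Frank–Wolfe analysis [9], which uses the rate region, its optimal point, and a second order bound on the utility. Its main step factors an expectation using independence between slots, so as it stands it does not give the theorem of [7]. In online fair division, the time average form of the rule has been analyzed by dual averaging [6, 13], including under quantitative mixing conditions, and a related greedy rule by a primal-dual argument [12]. These methods provide things that ours does not: general rate sets in [1, 9, 10], and convergence rates in [6, 9, 12, 13].

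Our convergence proof uses no stochastic approximation theorem, ODE, rate region or fixed point theorem, and the utility does not appear in it. We compare PFS, slot by slot, with rules whose weights are held fixed. The only probabilistic input is a law of large numbers for those rules, and we prove it. Stability of the ODE and optimality then take a few lines each.

The ingredients have precedents. The importance of cooperativeness for PFS is from [7, 8]. Examining the coordinate with the largest ratio is the gross substitutes argument of Arrow, Block and Hurwicz [3]. Comparing an upper limit with a lower limit is the device of Barles and Perthame [4] and Barles and Souganidis [5] for viscosity solutions. Tsitsiklis [11] subtracts averaged noise from a monotone stochastic iteration, as we do. The law of large numbers is of a standard type (cf. [2]), and the optimality proof is the usual supporting hyperplane argument. Our contribution is the direct proof obtained by combining them, which we have not seen for PFS.

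Section 2 states the results, Section 3 proves them, and Section 4 treats two extensions from [7].

## 2 The PFS Algorithm: Assumptions and Main Results

**The algorithm.** Let $R_n=(r_{1,n},\dots,r_{N,n})$ be the rates available in slot $n$. Put $Y_{i,n}=r_{i,n}$ if user $i$ is selected in that slot, and $Y_{i,n}=0$ otherwise. The throughput vector evolves by

$$
\theta_{n+1}=(1-\epsilon_n)\theta_n+\epsilon_nY_{n+1}. \tag{1}
$$

The *time average* form has $\epsilon_n=1/(n+1)$, and the *discounted* form has $\epsilon_n\equiv\epsilon\in(0,1)$. Given offsets $d_i>0$, PFS assigns slot $n+1$ to a user in

$$
\arg\max_i\ r_{i,n+1}/(d_i+\theta_{i,n}), \tag{2}
$$

with ties broken in any way.

We treat the two forms together. *Unless otherwise indicated, limits are taken as $n\to\infty$ in the time average form, and as $\epsilon\to0$ and $n\epsilon\to\infty$, at any relative speed, in the discounted form.* In the latter case $\theta^\epsilon(t)=\theta_{\lfloor t/\epsilon\rfloor}$ denotes the interpolation. Vector inequalities are componentwise.

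**Definitions and assumptions.** Let $D=\{v:d_i+v_i>0\text{ for all }i\}$. For $v\in D$ and a rate vector $R$, define

$$
H_i(v,R)=r_i\,I\left\{\frac{r_i}{d_i+v_i}\ge\frac{r_j}{d_j+v_j}\ \text{ for all }j\right\}.
$$

Apart from ties, this is the service that user $i$ gets when the throughputs in (2) are frozen at $v$. Let $E_n$ denote expectation given the rates up to slot $n$.

**B1.** *There is $K<\infty$ such that all $R_n$ and the initial condition $\theta_0$ lie in $[0,K]^N$.* The initial condition may be random and may depend on $\epsilon$.

**B2.** *There is a continuous function $\bar h$ such that, for each $v\ge0$ and each $i$,*

$$
\frac1m\sum_{l=n+1}^{n+m}E_n\left[H_i(v,R_l)-\bar h_i(v)\right]\to0\quad\text{in probability as } m,n\to\infty.
$$

For bounded initial conditions, these assumptions are contained in A2 and A3 of [7]. We do not need A1 of [7], a density, or the lower bound on $\bar h$ near the boundary. Stationarity is used only for statements that hold with probability one.

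The function $H(v,R)$ depends on $v$ only through the ratios of the $d_i+v_i$, and multiplying $d+v$ by a large constant makes $v$ nonnegative. Hence $\bar h$ extends continuously to $D$, and B2 holds there. Also $0\le\bar h_i\le K$.

**Convergence.** The mean ODE is

$$
\dot\theta=\bar h(\theta)-\theta,\qquad\theta(0)\ge0. \tag{3}
$$

It is called *cooperative* if $x\le y$ and $x_i=y_i$ imply $\bar h_i(x)\le\bar h_i(y)$. The first theorem contains Theorem 3 of [7].

**Theorem 1.** *Assume* B1 *and* B2.

(i) *The ODE* (3) *is cooperative and has exactly one equilibrium $\bar\theta$. With $\|x\|=\max_i|x_i|/(d_i+\bar\theta_i)$, every solution satisfies*

$$
\|\theta(t)-\bar\theta\|\le e^{-t}\|\theta(0)-\bar\theta\|.
$$

(ii) *Under* (1) *and* (2), *$\theta_n\to\bar\theta$ in probability. In the discounted form, for each $T<\infty$,*

$$
\sup_{0\le s\le T}\|\theta^\epsilon(t+s)-\bar\theta\|\to0\quad\text{in probability as }\epsilon\to0,\ t\to\infty.
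$$

(iii) *In the time average form, if $\{R_n\}$ is stationary, then $\theta_n\to\bar\theta$ with probability one.*

**Optimality.** Let $U(\theta)=\sum_i\log(d_i+\theta_i)$. By Theorem 1, PFS attains the limiting utility $U(\bar\theta)$. The second theorem, which contains Theorem 4 of [7], says that this value cannot be improved.

**Theorem 2.** *Assume* B1 *and* B2. *There are random variables $\rho_n\to0$ in probability such that*

$$
U(\tilde\theta_n)\le U(\bar\theta)+\rho_n
$$

*whenever $\tilde\theta_n$ is generated by* (1), *from a point of $[0,K]^N$, under any assignment of the slots. The assignment may use future rates. In the setting of Theorem* 1(iii), *$\rho_n\to0$ with probability one.*

## 3 Convergence by Comparison

**A comparison property.** The following lemma describes what happens to the user whose throughput has grown by the largest factor.

**Lemma 1.** *Let $x,y\in D$, and let $i$ maximize $(d_j+x_j)/(d_j+y_j)$ over $j$. Then $H_i(x,R)\le H_i(y,R)$ for all $R$, and $\bar h_i(x)\le\bar h_i(y)$. Consequently,*

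$$
x\le\bar h(x)\ \text{ and }\ \bar h(y)\le y\quad\Longrightarrow\quad x\le y. \tag{4}
$$

**Proof.** Multiply the inequalities

$$
\frac{r_i}{d_i+x_i}\ge\frac{r_j}{d_j+x_j}\qquad\text{and}\qquad\frac{d_i+x_i}{d_i+y_i}\ge\frac{d_j+x_j}{d_j+y_j}.
$$

This shows that if $i$ is a maximizer in the rule frozen at $x$, then it is one in the rule frozen at $y$. The inequality for $\bar h_i$ follows from B2. Under the hypothesis of (4), we get $x_i\le\bar h_i(x)\le\bar h_i(y)\le y_i$. So the largest ratio is at most one, and $x\le y$. ∎

For the scheduler itself, we have the following for each $v\in D$:

$$
\theta_{i,n}>v_i\ \text{ and }\ \theta_{j,n}<v_j\text{ for all }j\ne i\quad\Longrightarrow\quad Y_{i,n+1}\le H_i(v,R_{n+1}), \tag{5}
$$

$$
\theta_{i,n}<v_i\ \text{ and }\ \theta_{j,n}>v_j\text{ for all }j\ne i\quad\Longrightarrow\quad Y_{i,n+1}\ge H_i(v,R_{n+1}). \tag{6}
$$

For (5), use $Y_{i,n+1}\le H_i(\theta_n,R_{n+1})$ and Lemma 1. For (6), note that if $H_i(v,R_{n+1})>0$, then $i$ is the only maximizer in (2).

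**Averaging a frozen rule.** For any sequence $X_l$, write $\langle X\rangle_n=\sum_{l=1}^na_lX_l$, where $a_l=1/n$ in the time average form and $a_l=\epsilon(1-\epsilon)^{n-l}$ in the discounted form. This is the result of running (1) from zero with inputs $X_l$. The weights are nondecreasing in $l$, with $a_n\to0$, $\langle1\rangle_n\le1$ and $\langle1\rangle_n\to1$.

For fixed $T$, the slots $l\le T$ (respectively, $l\le T/\epsilon$) have vanishing total weight. Hence, for uniformly bounded numbers $g_n\ge0$, which may depend on $\epsilon$,

$$
\limsup\,\langle g\rangle_n\le\limsup g_n. \tag{7}
$$

The next lemma concerns the channel alone.

**Lemma 2.** *Fix $i$ and $v\in D$, and let $X_l=H_i(v,R_l)-\bar h_i(v)$. Then $E|\langle X\rangle_n|\to0$.*

**Proof.** Let $\delta>0$, and put $A_l=(X_{l+1}+\dots+X_{l+m})/m$. By B2 and $|X_l|\le K$, we can fix $m$ so that $E|E_lA_l|\le\delta$ for all large $l$.

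By summation by parts, shifting a sequence bounded by $K$ by one slot changes its average by at most $2Ka_n$. So $|\langle X\rangle_n-\langle A\rangle_n|\le2mKa_n\to0$. The variables $M_l=A_l-E_lA_l$ are bounded by $2K$, and $EM_kM_l=0$ when $|k-l|\ge m$. So $E\langle M\rangle_n^2\le8mK^2a_n\to0$. Now (7), with $g_l=E|E_lA_l|$, gives $\limsup E|\langle X\rangle_n|\le\delta$. ∎

**The upper and lower limits.** Define the upper and lower limits in probability of the PFS throughputs by

$$
\beta_i=\inf\{c:P(\theta_{i,n}>c)\to0\},\qquad\alpha_i=\sup\{c:P(\theta_{i,n}<c)\to0\}.
$$

They are constants, and $0\le\alpha_i\le\beta_i\le K$.

The next lemma is the main step. When a user is near its upper limit, the others are at most slightly above theirs. The user therefore gets no more service than under a rule frozen near $\beta$, and that service must be enough to sustain the level $\beta_i$.

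**Lemma 3.** *$\beta\le\bar h(\beta)$ and $\alpha\ge\bar h(\alpha)$.*

**Proof.** Suppose that $\bar h_i(\beta)<\beta_i$. By continuity, there are $v\in D$ and a number $c$ with

$$
v_j>\beta_j\ \ (j\ne i),\qquad\max\{v_i,\bar h_i(v)\}<c<\beta_i. \tag{8}
$$

Take $X$ as in Lemma 2, and put $\psi_n=\theta_{i,n}-\langle X\rangle_n$. Then

$$
\psi_{n+1}=(1-\epsilon_n)\psi_n+\epsilon_n\left[\bar h_i(v)+Y_{i,n+1}-H_i(v,R_{n+1})\right].
$$

Let $G_n$ be the event $\{\psi_n>c,\ Y_{i,n}>H_i(v,R_n)\}$. Since $\bar h_i(v)<c$,

$$
(\psi_{n+1}-c)^+\le(1-\epsilon_n)(\psi_n-c)^++\epsilon_nK\,I_{G_{n+1}}. \tag{9}
$$

On $G_{n+1}$ the hypothesis of (5) must fail, so one of two things happens.

- Some $j\ne i$ has $\theta_{j,n}\ge v_j$. This has vanishing probability, because $v_j>\beta_j$.
- We have $\theta_{i,n}\le v_i$, and so $c-v_i<\psi_{n+1}-\theta_{i,n}\le K\epsilon_n+|\langle X\rangle_{n+1}|$. This has vanishing probability by Lemma 2.

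Thus $g_n=P(G_n)\to0$. Iterating (9) and using (7),

$$
E(\psi_n-c)^+\le K(1-\langle1\rangle_n)+K\langle g\rangle_n\to0.
$$

Since $\theta_{i,n}-\psi_n\to0$ in probability, it follows that $\beta_i\le c$. This contradicts (8).

If $\bar h_i(\alpha)>\alpha_i$, choose $v\in D$ and $c$ with $v_j<\alpha_j$ for $j\ne i$ and $\alpha_i<c<\min\{v_i,\bar h_i(v)\}$. Repeat the argument with $(c-\psi_n)^+$, with the inequalities defining $G_n$ reversed, and with (6) in place of (5). It gives the contradiction $\alpha_i\ge c$. ∎

**Proof of Theorem 1.** By Lemma 3 and (4), $\beta\le\alpha$. So $\alpha=\beta$, and the common value $\bar\theta$ satisfies $\bar h(\bar\theta)=\bar\theta$. By the definition of $\alpha$ and $\beta$, $\theta_n\to\bar\theta$ in probability. By (4) again, any two equilibria bound each other, so there is only one.

In the discounted form, each component of $\theta^\epsilon(\cdot)$ moves by at most $K(\delta+\epsilon)$ in time $\delta$. Convergence at the points of a finite grid in $[t,t+T]$ therefore gives the uniform convergence in (ii).

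For (iii), Birkhoff's ergodic theorem says that the sample means of a bounded stationary sequence converge with probability one. For $\langle X\rangle_n$ the limit is zero, by Lemma 2. Fix a path on which this holds for all $i$ and all rational $v\in D$. The vector $v$ in the proof of Lemma 3 can be taken rational. So that proof applies to the single path, with $\beta$ and $\alpha$ the ordinary upper and lower limits. By (4), both equal $\bar\theta$.

It remains to finish (i). Cooperativeness is the case of Lemma 1 in which the largest ratio is one. Solutions of (3) stay bounded and nonnegative, since $0\le\bar h_i\le K$. Along a solution, put

$$
z_i(t)=e^t\,\frac{\theta_i(t)-\bar\theta_i}{d_i+\bar\theta_i},\qquad\text{so that}\qquad\dot z_i(t)=e^t\,\frac{\bar h_i(\theta(t))-\bar h_i(\bar\theta)}{d_i+\bar\theta_i}.
$$

The $z_i$ are ordered in the same way as the ratios $(d_i+\theta_i)/(d_i+\bar\theta_i)$. By Lemma 1, $\dot z_i\le0$ whenever $z_i$ is a largest component, and $\dot z_i\ge0$ whenever it is a smallest one. Hence $\max_i|z_i|$ has a nonpositive right derivative and is nonincreasing. This is the asserted bound. ∎

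**Proof of Theorem 2.** Let $w=\nabla U(\bar\theta)$, so that $w_i=1/(d_i+\bar\theta_i)$. Under any assignment, the service $\tilde Y_l$ satisfies

$$
w\cdot\tilde Y_l\le\max_iw_ir_{i,l}\le w\cdot H(\bar\theta,R_l).
$$

By concavity,

$$
U(\tilde\theta_n)-U(\bar\theta)\le w\cdot(\tilde\theta_n-\bar\theta)\le w\cdot\left[\langle H(\bar\theta,R)\rangle_n-\bar\theta\right]+K(1-\langle1\rangle_n)\sum_iw_i.
$$

Call the right side $\rho_n$. Since $\bar h(\bar\theta)=\bar\theta$, it tends to zero in probability by Lemma 2. For time averages of stationary rates, Birkhoff's theorem gives convergence with probability one. ∎

## 4 Extensions

**4.1. Other Utilities and Minimum Throughputs.** Let $U(\theta)=\sum_iU_i(\theta_i)$, where each $U_i'$ is positive, continuous and strictly decreasing on $[0,\infty)$. The corresponding rule selects a maximizer of $r_{i,n+1}U_i'(\theta_{i,n})$. This includes the rule for minimum throughputs in [7, Section 3.2], where $U_i$ is the logarithm plus a differentiable, concave, nondecreasing penalty term.

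Extend $U_i'$ to $(-d_i,\infty)$ with the same properties, and use the weights $w_i(v)=U_i'(v_i)$ in place of $1/(d_i+v_i)$ in $H$ and $\bar h$. This is a continuous change of variable from $D$ into $D$, so B2 is preserved.

**Theorem 3.** *Under* B1 *and* B2, *Theorems* 1 *and* 2 *hold for this rule and utility, with the exponential bound in Theorem* 1(i) *replaced by global asymptotic stability.*

**Proof.** In Lemma 1, choose $i$ to maximize $w_j(y)/w_j(x)$. If this maximum is at most one, then $x\le y$, because the $U_j'$ are strictly decreasing. With this change, and with $w=w(\bar\theta)$ in the proof of Theorem 2, all of Section 3 applies except the exponential bound.

For stability, consider the boxes

$$
\{\theta\ge0:\ \lambda^{-1}\le w_j(\bar\theta)/w_j(\theta)\le\lambda\text{ for all }j\},\qquad\lambda>1.
$$

They are neighborhoods of $\bar\theta$ in the orthant, and they shrink to $\bar\theta$ as $\lambda\downarrow1$. Where the $i$th ratio equals $\lambda$, Lemma 1 gives $\dot\theta_i\le\bar\theta_i-\theta_i<0$. Where it equals $\lambda^{-1}$, it gives $\dot\theta_i\ge\bar\theta_i-\theta_i>0$. So no solution leaves a box.

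For attraction, let $\beta$ and $\alpha$ be the upper and lower limits of a solution as $t\to\infty$. If $\bar h_i(\beta)<\beta_i$, choose $v$ and $c$ as in (8). For large $t$, Lemma 1 gives $\dot\theta_i\le\bar h_i(v)-c<0$ whenever $\theta_i\ge c$. Then $\beta_i\le c$, a contradiction. Thus $\beta\le\bar h(\beta)$, and similarly $\alpha\ge\bar h(\alpha)$. By (4), $\alpha=\beta=\bar\theta$. ∎

**4.2. Dividing the Power Among Several Users.** In the model of [7, Section 3.1], the channel state is a vector $b_n$ of gains, and power $p_i$ gives user $i$ the rate $\log(1+b_{i,n}p_i)$. For $v\in D$, put $w_i(v)=1/(d_i+v_i)$. Let $H(v,b)$ be the rate vector obtained by maximizing

$$
\sum_iw_i(v)\log(1+b_ip_i)\qquad\text{subject to}\qquad p\ge0,\quad\sum_ip_i\le\bar p, \tag{10}
$$

where $\bar p>0$. The algorithm is (1) with $Y_{n+1}=H(\theta_n,b_{n+1})$. We assume condition A4 of [7], together with bounded gains, so that the rates are among the bounded functions to which A4 applies.

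**B3.** *The $b_n$ and $\theta_0$ lie in a fixed compact subset of the nonnegative orthant. For each bounded continuous $f$ there is a constant $\bar f$ such that $m^{-1}\sum_{l=n+1}^{n+m}E_n[f(b_l)-\bar f]\to0$ in probability as $m,n\to\infty$.*

**Theorem 4.** *Under* B3, *Theorems* 1 *and* 2 *hold for this algorithm, with $b_n$ in place of $R_n$ and power allocations in place of slot assignments.*

**Proof.** The objective in (10) is jointly continuous, and it is strictly concave in those $p_i$ for which $b_i>0$. So the optimal rate vector $H(v,b)$ is unique and, by compactness, jointly continuous. The rates are bounded, and B3 gives the averaging condition in B2. The limit $\bar h$ is continuous because $H$ is uniformly continuous on compact sets.

Next we check Lemma 1. If $b=0$, then $H=0$. Otherwise the optimal powers are $p_j=(w_j/\mu-1/b_j)^+$, with $p_j=0$ when $b_j=0$, and the multiplier $\mu>0$ is determined by $\sum_jp_j=\bar p$. Let $i$ be as in Lemma 1. Scaling the weights does not change the allocation, so we may suppose that $w_i(x)=w_i(y)$ and $w_j(x)\ge w_j(y)$ for all $j$. Then $\mu$ is at least as large at $x$ as at $y$, and hence $H_i(x,b)\le H_i(y,b)$.

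Both (5) and (6) follow, since $Y_{n+1}=H(\theta_n,b_{n+1})$. Finally, (10) says that $w(\bar\theta)\cdot\tilde Y_l\le w(\bar\theta)\cdot H(\bar\theta,b_l)$ for every allocation. Section 3 uses no other property of the rule. ∎

**4.3. Limits of the Method.** The proof depends on Lemma 1. We make no claim for utilities that are not sums over the users, or for the further variants in [7, Sections 3.3 and 3.4].

For the integer knapsack rule of [7, Section 3.3], cooperativeness can in fact fail. Suppose that each selected user receives one unit, and that the power suffices either for users 1 and 2 together or for user 3 alone. User 2 is served when $w_1+w_2>w_3$, and is not served when $w_1+w_2<w_3$. An increase in $\theta_1$ can therefore take service away from user 2.
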